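# Convergence of Bandlimited Coordinate Descent: A Trajectory-Norm Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Zhang, Li and Dedeoglu for bandlimited coordinate descent (BLCD), which bounds the gradients of a smooth nonconvex loss by the bias and mean squared error (MSE) of the communication error. We give a short, self-contained proof that treats a whole run of the algorithm as one vector in an inner product space. One triangle inequality replaces the usual error-feedback lemma, and one quadratic expansion replaces the chain of per-round estimates. The theorem is false as printed, so we prove it with three corrections and show by example that none can be omitted. The initialization, compression, sampling and MSE terms keep their original constants. For an unbiased channel, the result is exactly the printed inequality.

## I. Introduction

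In federated learning over a wireless channel, devices can send only a few gradient coordinates per round, and the server receives their sum with error. The BLCD algorithm of Zhang, Li and Dedeoglu [1] stores the unsent coordinates in a local memory for later transmission. Theorem 1 of [1] quantifies the combined cost of compression and communication error. Its proof runs a seven-step chain of conditional estimates in each round, and imports a bound on the memory from [2].

We address two questions: 1) How much of this argument is needed? 2) In what form is its conclusion true? The conclusion involves only averages over time and randomness. It is therefore enough to work with the norm that these averages define, and delaying a sequence by one round cannot increase that norm.

Our contributions are the following.

- We prove the convergence bound from three short inequalities, without invoking any outside lemma. No recursion is unrolled, no geometric series is summed, and no auxiliary parameter is tuned.
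- We show that the printed statement is false, so it cannot be proved verbatim. Two bias coefficients need correction, and a covariance term is missing. The corrected theorem needs no further assumption.
- We recover the printed inequality for unbiased channels. When $L\ge2$ and the covariance vanishes, as the derivation in [1] presumes, we also recover its one-sided form with every printed constant.

## II. Related Work

The closest earlier proof is that of Karimireddy et al. [2], who extended the analysis of SGD with memory [3] to nonconvex losses. It uses a virtual iterate in the spirit of [4], and we retain both that device and the standard descent step. The memory is bounded in [2, Lemma 3] by applying Young's inequality with a free parameter, unrolling the resulting recursion, summing a geometric series, and choosing the parameter. The same framework underlies [1], the sharper rates in [5], and the over-the-air analysis in [6]. Biased updates without memory are studied in [7], [8], and optimal Lyapunov functions for error feedback are constructed in [9].

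Bounding the norm of a sequence by a fraction of itself plus an input is the small-gain idea of control theory, used for distributed optimization in [10]. Minkowski's inequality also appears, together with unrolling, in the buffer bounds of [11]. The four-point smoothness argument in Step 3 below is that of Berger et al. [12, Theorem 4.1]. Our contribution is to arrange these elementary tools so that the round-by-round analysis becomes unnecessary.

## III. Federated Learning with Bandlimited Updates

### A. Learning Model

A server and $M$ devices minimize a differentiable function $f:\mathbb R^d\to\mathbb R$ with minimum value $f^*$, starting from a fixed $w_0$. In round $t=0,\dots,T$, device $m$ computes a stochastic gradient $g_t^m(w_t)$ from fresh data. Write

$$g_t=\frac1M\sum_{m=1}^M g_t^m(w_t),\qquad h_t=\nabla f(w_t).$$

The Euclidean norm and inner product are denoted by $|x|$ and $x\cdot y$.

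### B. The BLCD Algorithm

All devices use the same random operator $C_t$, which keeps the selected coordinates and sets the others to zero. It is drawn independently of the past and of the current data. Since $C_t$ is linear, averaging the device memories gives

$$u_t=\gamma g_t+r_t,\qquad r_{t+1}=u_t-C_t(u_t),\qquad w_{t+1}=w_t-C_t(u_t)-\epsilon_t. \tag{1}$$

Here $\gamma>0$ is the learning rate, $r_t$ is the average memory with $r_0=0$, and $\epsilon_t$ is the communication error, which has finite second moment.

The *bias* is $b_t=\mathbb E_t[\epsilon_t]$. As in [1], $\mathbb E_t$ averages over the channel noise of round $t$, conditionally on the past and on the other variables of that round.

### C. The Trajectory Norm

For square-integrable random sequences $x=(x_t)_{t=0}^T$ and $y=(y_t)_{t=0}^T$, define

$$\langle x,y\rangle=\frac1{T+1}\sum_{t=0}^T\mathbb E[x_t\cdot y_t],\qquad \|x\|^2=\langle x,x\rangle .$$

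Thus $\|\epsilon\|^2$ is the average MSE and $\|b\|^2$ is the average squared bias. We call $x$ *predictable* if each $x_t$ is determined by the rounds before $t$. The sequences $w$, $r$ and $h$ are predictable.

## IV. Convergence under Compression and Communication Error

We use the three assumptions of [1].

**Assumption 1 (Compression).** There is $\delta\in(0,1]$ such that $\mathbb E|x-C_t(x)|^2\le(1-\delta)|x|^2$ for all $x$ and $t$.

**Assumption 2 (Smoothness).** There is $L>0$ such that, for all $x,y$,
$$|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le\tfrac L2|y-x|^2 .$$

**Assumption 3 (Sampling).** For all $x,m,t$, we have $\mathbb E[g_t^m(x)]=\nabla f(x)$ and $\mathbb E|g_t^m(x)|^2\le G^2$.

By Jensen's inequality, $|\nabla f|\le G$ and $\|g\|\le G$. By conditioning,

$$\langle x,g\rangle=\langle x,h\rangle,\qquad \langle x,\epsilon\rangle=\langle x,b\rangle\qquad\text{for predictable }x. \tag{2}$$

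Fix any $\rho>0$ with $\rho\gamma<2$, so that the denominators in the bound of [1] are positive. Put

$$D=\gamma(2-\rho\gamma),\qquad \Delta=\frac{f(w_0)-f^*}{T+1},\qquad S=\frac{2\Delta}{D}+\left(\frac L\rho\,\frac{2(1-\delta)}{\delta^2}+\frac12\right)\frac{2L\gamma G^2}{2-\rho\gamma}.$$

Read in expectation, Theorem 1 of [1] asserts for $0<\rho<2$ that

$$\frac1{T+1}\sum_{t=0}^T\mathbb E\big(|h_t|-\eta|b_t|\big)^2\le\frac LD\|\epsilon\|^2+(c+\eta^2)\|b\|^2+S, \tag{3}$$

with $c=1$ and $\eta=\eta_0:=(L-1+2\gamma)/D$. To state the corrected result, let

$$\theta=\frac{1-(L+\rho)\gamma}{D},\qquad \kappa=\langle g-h,\epsilon\rangle .$$

The number $\kappa$ is the average covariance between the sampling noise and the communication error.

**Theorem 1.** *Under Assumptions 1–3, for every $\eta\ge|\theta|$,*

$$\frac1{T+1}\sum_{t=0}^T\mathbb E\big(|h_t|-\eta|b_t|\big)^2\le\frac LD\|\epsilon\|^2+\Big(\frac\rho D+\eta^2\Big)\|b\|^2+S+\frac{2L\gamma}{D}\,\kappa. \tag{4}$$

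*Proof.* Put $v=\gamma g+\epsilon$ and $\mu=\gamma h+b$.

*Step 1: Memory.* Let $q=\sqrt{1-\delta}$. Assumption 1 gives $\mathbb E|r_{t+1}|^2\le q^2\,\mathbb E|u_t|^2$. Since $r_0=0$, it follows that $\|r\|\le q\|u\|\le q(\gamma G+\|r\|)$. As $1-q\ge\delta/2$,

$$\|r\|\le 2q\gamma G/\delta. \tag{5}$$

*Step 2: Descent.* Let $\tilde w_t=w_t-r_t$ and $\tilde h_t=\nabla f(\tilde w_t)$. By (1), $\tilde w_{t+1}=\tilde w_t-v_t$, so Assumption 2 gives
$$2\tilde h_t\cdot v_t\le2f(\tilde w_t)-2f(\tilde w_{t+1})+L|v_t|^2 .$$
Average over $t$ and take expectations. Since $\tilde h$ is predictable, (2) yields

$$2\langle\tilde h,\mu\rangle\le2\Delta+L\|v\|^2. \tag{6}$$

*Step 3: Return to the true iterate.* Let $E_x(z)=f(z)-f(x)-\nabla f(x)\cdot(z-x)$. The function $E_y-E_x$ is affine, with gradient $\nabla f(x)-\nabla f(y)$. Subtracting its values at $(x+y\pm s)/2$ and bounding the four remainders by Assumption 2 gives
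$$(\nabla f(x)-\nabla f(y))\cdot s\le\tfrac L2\big(|x-y|^2+|s|^2\big).$$
Taking $x=w_t$, $y=\tilde w_t$ and $s=\rho\mu_t/L$, and averaging, we get

$$2\langle h-\tilde h,\mu\rangle\le\rho\|\mu\|^2+\frac{L^2}{\rho}\|r\|^2. \tag{7}$$

Now add (6) and (7):
$$2\langle h,\mu\rangle-\rho\|\mu\|^2-L\|v\|^2\le2\Delta+\frac{L^2}{\rho}\|r\|^2 .$$
Expand the left side, using $\langle g,\epsilon\rangle=\langle h,b\rangle+\kappa$ from (2):
$$D\big(\|h\|^2+2\theta\langle h,b\rangle\big)\le L\|\epsilon\|^2+\rho\|b\|^2+2L\gamma\kappa+\Big[2\Delta+L\gamma^2\|g\|^2+\frac{L^2}{\rho}\|r\|^2\Big].$$
By (5) and $\|g\|\le G$, the bracket is at most $DS$. Since $\eta\ge|\theta|$,
$$(|h_t|-\eta|b_t|)^2\le|h_t|^2+2\theta\,h_t\cdot b_t+\eta^2|b_t|^2,$$
and (4) follows. ∎

**Remarks.** The three differences between (3) and (4) arise as follows.

- *The covariance.* The derivation in [1] factors the expectation of $g_t\cdot\epsilon_t$, which presumes $\kappa=0$. In general $\kappa=\langle g-h,b\rangle$, so $|\kappa|\le G\|b\|$. By (2), $\kappa=0$ whenever the bias is predictable, and in particular when it is zero.
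- *The coefficient $\eta$.* The same step in [1] loses a factor $\gamma$, which produces the numerator $L-1+2\gamma$. For $L\ge2$ and $\gamma\le1$, the printed value $\eta_0$ is still admissible in Theorem 1, as shown below.
- *The coefficient $c$.* The last step in [1] divides every term by $D/2$ except the squared bias. Carrying out that division gives $c=2/D$. Our value $\rho/D$ is smaller throughout the range $\rho<2$ used there.

The next corollary returns to the printed constants. The condition $L\ge2$ can always be met by enlarging $L$.

**Corollary 1.** *Let Assumptions 1–3 hold, with $0<\rho<2$ and $\eta=\eta_0$.*

1. *If $b=0$, then (3) holds as printed, for every $L$.*
2. *If $\kappa=0$ and $L\ge2$, then (3) holds with $c=\rho/D$. In particular, it holds as printed when $\rho\le D$.*
3. *If $\kappa=0$ and $L\ge2$, then (3) holds with $c=1$ when $|h_t|-\eta_0|b_t|$ is replaced by its positive part.*

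Part 3 is the half of (3) that bounds the gradients from above, which is the half relevant to convergence.

*Proof.* Part 1 is (4) with $b=0$. For the other parts, first let $\gamma>1$. Then $L\gamma>2$, so $S\ge G^2\ge\|h\|^2$. Both claims follow from $(|h_t|-\eta_0|b_t|)^2\le|h_t|^2+\eta_0^2|b_t|^2$.

Now let $\gamma\le1$. Then
$$D^2\Big(\theta^2+\frac\rho D\Big)=(1-L\gamma)^2+2L\rho\gamma^2\le(L-1)^2+4L\gamma^2\le D^2\eta_0^2 .$$
Hence $\eta_0\ge|\theta|$, which gives Part 2. For Part 3, apply (4) with $\eta=|\theta|$, and use $\theta^2+\rho/D\le\eta_0^2$ and $(|h_t|-\eta_0|b_t|)_+^2\le(|h_t|-|\theta||b_t|)^2$. ∎

## V. Necessity of the Corrections

This section is not used in the proofs above. We take $d=M=G=1$ and the loss $|w-\xi|$, with $\xi$ uniform on $J=[-1/L,1/L]$. Then $g_t=\operatorname{sign}(w_t-\xi_t)$, while $f'(w)=Lw$ on $J$ and $f'(w)=\operatorname{sign}(w)$ elsewhere. Assumptions 2 and 3 hold.

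**Example 1 (the coefficient $\eta$).** Use no compression, so that $\delta=1$, and start at $w_0=2/L$. Let the receiver gain be zero, which the channel model of [1] allows. The iterate never moves, and $h_t=g_t=1$, $\epsilon_t=b_t=-\gamma$ and $\kappa=0$. As $T\to\infty$, inequality (3) reduces to
$$\eta D\ge1-L\gamma-\tfrac\gamma2(\rho+cD).$$
The printed constants violate this for every $L<2$ once $\gamma$ is small. For instance, $L=\rho=1$ and $\gamma=0.1$ would require $0.2\ge0.8405$. With $c=\rho/D$ the condition is exactly $\eta\ge\theta$, so the threshold in Theorem 1 is sharp whenever $\theta\ge0$.

The Appendix gives two further examples, each valid for every $L\ge2$ and every $\eta$. Example 2 shows that the covariance term cannot be deleted. Example 3 shows that $c=1$ fails even when $\kappa=0$. These two use discrete channel noise. Assumptions 1–3 permit this, and the proof in [1] makes no use of the Gaussian form of its channel.

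## VI. Conclusions

In the trajectory norm, the convergence bound for BLCD follows from a triangle inequality for the memory, a telescoping descent inequality, and one comparison of gradients. The final expansion is exact, and it identifies the corrections that the printed theorem needs. All of them disappear when the channel is unbiased.

## Appendix

### A. Common Setting for Examples 2 and 3

Use the loss of Section V with $L\ge2$, $\rho=1$, $w_0=0$ and $\gamma\le1/(4L)$. Each example prescribes a bias $b_t$ that vanishes unless $w_t=0$. Thus $|h_t||b_t|=0$, and $\eta$ cancels from (3).

The channel noise rounds $z_t=w_t-C_t(u_t)-b_t$ at random. It sets $w_{t+1}=\operatorname{sign}(z_t)/L$ with probability $L|z_t|$, and $w_{t+1}=0$ otherwise. In both examples $z_t$ and $\tilde w_t$ stay in $J$. The rounding is therefore well defined and preserves the mean, so $\mathbb E_t[\epsilon_t]=b_t$.

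Since $f$ is quadratic on $J$, the descent step is an equality and $\tilde h=h-Lr$. Telescoping gives
$$2\gamma\|h\|^2=L\gamma^2+L\|\epsilon\|^2+2L\gamma\kappa+2L\langle r,\mu\rangle+O(1/T).$$
Consequently, (3) would imply

$$2L\gamma\kappa+2L\langle r,\mu\rangle-cD\|b\|^2\le\gamma^2\|h\|^2+\frac{4L^2(1-\delta)}{\delta^2}\gamma^2+O(1/T). \tag{8}$$

### B. Example 2: The Covariance Term

Use no compression, so that $r=0$, and let $b_t=\gamma g_t\mathbf 1\{w_t=0\}$. Then $|z_t|$ equals $2\gamma$ when $w_t=0$, and $1/L-\gamma$ otherwise. The iterate leaves $0$ with probability $2L\gamma$ and returns with probability $L\gamma$, so it spends a third of the time at $0$.

As $T\to\infty$, we get $\kappa\to\gamma/3$, $\|b\|^2\to\gamma^2/3$ and $\|h\|^2\to2/3$. Then (8) reads $2L-cD\le2$. This is false both for $c=1$ and for $c=\rho/D$, since $cD\le1$ in either case.

### C. Example 3: The Coefficient $c$

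Let $p=\sqrt\gamma$. In even rounds, drop the coordinate with probability $p$, and in odd rounds always send it. Assumption 1 holds with $\delta=1-p$. To keep the number of transmitted coordinates fixed, one may add at least $1/p$ idle coordinates and omit a uniformly chosen one whenever the active coordinate is sent.

The memory vanishes except just after a drop, when $r_t=\gamma g_{t-1}$ and $w_t=w_{t-1}$. Hence $r_th_t\ge0$ and $\tilde w_t\in J$. Set
$$b_t=\frac{r_t}{2L\gamma}\,\mathbf 1\{w_t=0\}.$$
This bias is predictable, so $\kappa=0$. If $w_t=0$, then $|z_t|\le2\gamma+1/(2L)\le1/L$. Otherwise $z_t$ is obtained by moving $w_t$ toward $0$ by at most $2\gamma$. Thus $z_t\in J$.

At even times, $|w_t|$ is a two-state Markov chain. It leaves $0$ with probability $p/2+O(\gamma)$ and returns with probability $2L\gamma+O(\gamma^2)$. Its stationary probability $\pi$ of being at $0$ therefore satisfies $p\pi\sim4L\gamma$ as $\gamma\to0$.

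The bias is nonzero in a fraction $p\pi/2\sim2L\gamma$ of the rounds. In those rounds $|b_t|=1/(2L)$ and $r_tb_t=\gamma/(2L)$. Letting first $T\to\infty$ and then $\gamma\to0$, we obtain
$$\langle r,\mu\rangle\ge\langle r,b\rangle\sim\gamma^2,\qquad D\|b\|^2\sim\gamma^2/L .$$
Since $\|h\|\le1$ and $\delta\to1$, inequality (8) with $c=1$ would give $2L-1/L\le1$, which is false for $L\ge2$.
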